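# The Slowest Cell of a Randomly-oriented k-d Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly-oriented k-d tree cuts along the vectors of a random basis in cyclic order. We ask how many levels it needs to halve the diameter of *every* cell, on $m$ points of doubling dimension $d$ in $\mathbb R^n$, where $27\le d\le\log m$. If thresholds are chosen without looking at later directions, and $d\log^3m$ is at most a small multiple of $n^2$, the worst-case answer is $\Theta(\sqrt{d\log m})$. The lower bound shows that Vempala's $O(d\log d)$ guarantee does not hold for all cells at once, and that no such rule can restore it. The upper bound is attained by a polynomial-time weighted median rule. We also construct a set on which cyclic k-d trees need $\Omega(\min\{n,\ d+(d\log m)/n\})$ levels in every basis and with arbitrary thresholds. Thus the best rotation can guarantee $o(n)$ levels exactly when $\log m=o(n^2/d)$.

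**Keywords and phrases** k-d Tree, Random Rotation, Doubling Dimension, Lower Bounds

## 1 Introduction

Bentley's k-d tree [3] partitions a point set by cutting along one coordinate after another. One measure of its quality is the rate at which its cells shrink. For data with low-dimensional structure, one would like this rate to be governed by that structure alone.

▶ **Definition 1.** A set $S\subset\mathbb R^n$ has *doubling dimension* at most $d$ if its intersection with any ball can be covered by $2^d$ balls of half the radius.

Dasgupta and Freund [4] gave a set of doubling dimension $O(\log n)$ whose diameter a k-d tree needs $n$ levels to halve. They also showed that a random projection tree halves any given cell in $O(d\log d)$ levels with constant probability. Vempala [10] proposed rotating the data once at random and then building a k-d tree with randomly perturbed medians. His Theorem 2 states that if $d\log d\le c_0n$, then with probability $1-me^{-c_1n}$ every cell is halved within $O(d\log d)$ levels. Here $m$ is the number of points.

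This paper determines how strong a guarantee of that form can be. Logarithms are to base 2.

▶ **Definition 2.** Let $V=(v_1,\dots,v_n)$ be an orthonormal basis, extended by $v_{t+n}=v_t$. A *k-d tree* for $S$ in $V$ has the root cell $S$ at depth 0. A cell $C$ at depth $t-1$ with at least two points has a threshold $\theta$ and children
$$\{x\in C:\langle v_t,x\rangle\le\theta\},\qquad \{x\in C:\langle v_t,x\rangle>\theta\}.$$
Cells with at most one point are leaves.

The *halving time* $H$ is the least positive integer such that $\operatorname{diam}C'\le\frac12\operatorname{diam}C$ whenever $C'$ is a descendant at least $H$ levels below $C$. It is infinite if there is no such integer.

A rule for choosing thresholds is *online* if the thresholds at depth $t-1$ are measurable functions of $S$, of $v_1,\dots,v_t$, and of a random seed independent of $V$.

Medians, perturbed medians, means and midpoints are all online. An online rule may inspect the whole data set and use unlimited time.

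▶ **Theorem 3 (Main).** *There is an absolute constant $c>0$ such that the following holds if $27\le d\le\log m$ and $d\log^3m\le cn^2$. There is a set $S\subset\mathbb R^n$ of at most $m$ points and doubling dimension at most $d$ on which every online rule, run in a uniformly random basis, has*
$$H\ge c\sqrt{d\log m}$$
*with probability at least $9/10$.*

Take $d=27$ and $\log m$ a small multiple of $n^{2/3}$. Then $H=\Omega(n^{1/3})$, although $me^{-c_1n}\to0$. So Theorem 2 of [10] is false as a statement about all cells at once. Its proof obtains success probability $9/10$ for one cell, and the later union bound over the tree covers only the preservation of distances. We do not contradict the guarantee for one given cell.

Theorem 3 also bears on the suggestion in [10, §2] of replacing the perturbation by additional random points. If these points are chosen independently of the basis, exact median cuts of the enlarged set form an online rule for $S$. The lower bound on diameters in $S$ therefore holds however many points are added.

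The lower bound is tight.

▶ **Theorem 4.** *There are an absolute constant $c>0$ and a polynomial-time online rule, given $d$ and $m$, with the following property. Let $1\le d\le\log m$ and $d\log m\le cn^2$, and let $S\subset\mathbb R^n$ have at most $m$ points and doubling dimension at most $d$. With probability at least $1-m^{-3}$ over a uniformly random basis, the tree has height at most $2\lceil\log m\rceil$ and $H=O(\sqrt{d\log m})$.*

For comparison, reducing the failure probability of the Dasgupta–Freund argument to $\delta$ costs order $\log(1/\delta)$ further levels [5, Fact 3]. A union bound over cells along those lines leads to $d\log d+\log m$.

Finally, it is remarked without proof in [10, §3.1] that a sufficiently large set will contain a slow cell whichever basis is chosen. We prove a quantitative form, in which both the basis and the thresholds may be chosen with full knowledge of the data.

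▶ **Theorem 5.** *There is an absolute constant $c>0$ such that, for all $n$ and $27\le d\le\log m$, some $S\subset\mathbb R^n$ of at most $m$ points and doubling dimension at most $d$ has*
$$H\ge c\min\Big\{n,\ d+\frac{d\log m}{n}\Big\}$$
*for every k-d tree in every orthonormal basis.*

By Theorems 4 and 5, for $27\le d\le\log m$, a halving time of $o(n)$ can be guaranteed if and only if $d\log m=o(n^2)$.

The example of [4], and Guha's example of constant doubling dimension for random cut trees [6], are tied to one coordinate system. Bazzani and Dasgupta [2] prove lower bounds for nearest neighbor search in k-d trees on full-dimensional data. We know of no earlier lower bound growing with $m$ that survives both rotation and a change of threshold rule.

Our upper bound combines the pairs of net points used in [4] with the weighted majority method of Littlestone and Warmuth [9]. The idea of alternating geometric cuts with median cuts appears in [7].

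All our results concern the slowest cell and the cyclic order of directions used in [10]. They make no claim about typical cells or query times. For rules that look ahead, and for online rules outside the range of Theorem 3, a gap remains between Theorems 4 and 5.

## 2 Construction and Algorithm

Both lower bounds use the set in Figure 1. Its parameters are positive integers $b,k,h$ and a small number $\sigma>0$. Throughout,
$$\ell=kb,\qquad\lambda=\frac1{32},\qquad\mu=\frac{\lambda^{2k}}{4\sqrt n},\qquad M=2^{bh},\qquad N=(h+3)\ell M+1,\qquad\sigma\le\frac1{100N}.$$

> **Cloud.** For $s=1,\dots,2k$, let $D_s$ consist of $0$ and $64^b$ independent $N(0,I/n)$ vectors. The cloud is $Y=\{\sum_s\lambda^sy_s:y_s\in D_s\}$. It is *regular* if, in each $D_s$, all norms are at most 2 and all pairwise distances are at least $1/2$.
>
> **Anchors.** Take $M$ points at mutual distance at least 2 in a $b$-dimensional ball of radius $2^{h+1}$. Move each by at most $1/4$ in $\mathbb R^n$, so that the differences of any $n$ disjoint pairs are linearly independent. Call the results $p_1,\dots,p_M$.
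>
> **Beads and strings.** For each $j\le M$, choose unit vectors $f_j,u_j$ and a regular cloud $Y_j$. *String* $j$ is the union of the $N$ *beads*
> $$p_j+i\sigma f_j+\sigma^2\big(Y_j+\{0,u_j,2u_j,3u_j\}\big),\qquad i=1,\dots,N.$$
> The set $S$ is the union of the strings.

**Figure 1** The hard set.

The anchors exist when $b\le n$. A maximal 2-separated subset of the ball has at least $2^{bh}$ points by volume, and almost every perturbation gives the linear independence.

Figure 2 gives the rule for Theorem 4. Its parameters are
$$a=\max\Big\{16,\ \Big\lceil2\sqrt{(\log m)/d}\Big\rceil\Big\},\qquad R=60ad,$$
where we take $d$ to be an integer.

> Divide the levels into *phases* of $2R$ levels. For each non-leaf cell $X$ at the start of a phase, with diameter $\Delta$:
>
> 1. Choose a maximal $Z\subseteq X$ with pairwise distances greater than $4^{-a}\Delta$.
> 2. Give weight 1 to each pair $\{z,z'\}\subseteq Z$ with $\|z-z'\|\ge\Delta/4$. During the phase, every descendant of $X$ inherits a copy of the whole list and its parent's weights.
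> 3. At odd levels of the phase, with direction $v$, cut at a weighted median $\theta$ of the midpoints $\langle v,z+z'\rangle/2$. In the left child, halve the weights of pairs with midpoint $\ge\theta$. In the right child, halve those with midpoint $\le\theta$.
> 4. At even levels, cut each cell at the median of its points.

**Figure 2** The weighted median rule.

## 3 Analysis

### 3.1 Outline

For most sequences of $\ell$ directions, a cloud has a point that stays at distance $\mu$ from all $\ell$ cuts on its path, whatever the thresholds are. Suppose $u_j$ has inner product at most $\mu/3$ in absolute value with each of these directions. Then that point and its translates along $u_j$ are not separated, and the cell fails to shrink for $\ell$ levels.

This coincidence has probability $2^{-\Theta(k\ell)}=2^{-\Theta(\ell^2/b)}$. We therefore expect it among $m$ candidates when $\ell$ is of order $\sqrt{b\log m}$.

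There are two obstacles. The tree might damage a bead long before the bead determines the diameter of a cell, and this is why each bead is repeated $N$ times. The tree also controls when each string is dealt with. An online rule must decide this before seeing the relevant directions. For Theorem 5, we use enough strings that some $u_j$ is nearly orthogonal to all basis vectors but one, so that timing no longer helps.

### 3.2 Preliminaries

We use two standard tail bounds. A $\chi^2$ variable with $D$ degrees of freedom lies in $[D/2,2D]$ except with probability $2e^{-D/16}$. A coordinate of a uniform unit vector in $\mathbb R^D$ exceeds $\rho$ in absolute value with probability at most $2e^{-D\rho^2/2}$. We also use Gaussian concentration for Lipschitz functions [8], and the Lovász Local Lemma in the following form [1, Lemma 5.1.1].

▶ **Lemma 6.** *Let $0<x<1$. Suppose each of $r$ events is mutually independent of all but at most $D$ of the others, and has probability at most $x(1-x)^D$. Then none occurs with probability at least $(1-x)^r$.*

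▶ **Lemma 7.** *Let $P$ be $\delta$-separated with doubling dimension at most $\alpha$. For $p\in P$, let $X_p\subseteq B(p,\delta/8)$ have doubling dimension at most $\beta$. Then $\bigcup_pX_p$ has doubling dimension at most $\max\{3\alpha,\beta\}$.*

**Proof.** A ball of radius $r<3\delta/8$ meets at most one $X_p$. If $r\ge3\delta/8$, the points $p$ whose sets it meets lie in a ball of radius $4r/3$. Cover them by $2^{3\alpha}$ balls of radius $r/6$, and increase each radius by $\delta/8\le r/3$. ◀

▶ **Lemma 8.** *Let $b\le n$.*

1. *If $\ell\le n/1000$, a cloud is regular except with probability $e^{-n/20}$.*
2. *The set $S$ has doubling dimension at most $27b$, and $|S|\le4MN\,2^{14\ell}$.*
3. *The anchors for $h=1$ form a set of $2^b$ points, of doubling dimension at most $9b$, on which every k-d tree has $H\ge b/4$.*

**Proof.** (1) The $\chi^2$ bound gives failure probability at most $4k\,2^{14b}e^{-n/16}\le2^{16\ell}e^{-n/16}\le e^{-n/20}$.

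(2) A regular cloud lies in $B(0,2/31)$. Two of its points whose digits $y_s$ first differ at position $s$ are at distance between $\lambda^s/3$ and $5\lambda^s$. Its points in a ball of radius $r$ therefore share all digits with $\lambda^s>6r$. Fixing the next two digits leaves sets of diameter at most $30\lambda^2r\le r/2$. So the cloud has doubling dimension at most $14b$.

Subsets of a line have doubling dimension at most 1, so Lemma 7 gives the bound $14b$ for beads and then for strings. Subsets of $\mathbb R^b$ have doubling dimension at most $3b$. Lemma 7 gives $9b$ for the anchors and then $27b$ for $S$. The bound on $|S|$ is immediate.

(3) The anchors have diameter at most 16 and mutual distances greater than 1. Every cell at depth $4H$ is thus a leaf, so $2^{4H}\ge2^b$. ◀

We record the scales in $S$. Beads have diameter less than $4\sigma^2$, and strings have diameter at most $N\sigma$. Distinct strings are more than 1 apart, and $\operatorname{diam}S\le2^{h+3}$.

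### 3.3 Projection properties

A *decision tree* for a sequence $w_1,\dots,w_\ell$ is a complete binary tree in which each node of the $i$-th level compares $\langle w_i,x\rangle$ with its own threshold. Call a set $Y$ *$\mu$-evasive* for the sequence if, in every such tree, some $y\in Y$ has $|\langle w_i,y\rangle-\theta|>\mu$ at each node on its path. This property passes to prefixes of the sequence.

▶ **Lemma 9.** *Let $w_1,\dots,w_\ell$ be orthonormal. Outside an event of probability at most $2^{-8\ell}$, a random cloud is $2\mu$-evasive for this sequence. The event depends only on the coordinates of the cloud's Gaussian vectors along $w_1,\dots,w_\ell$.*

**Proof.** Put $\xi_i(y)=\sqrt n\langle w_i,y\rangle$, and divide $\{1,\dots,\ell\}$ into consecutive blocks $I_1,\dots,I_k$ of length $b$. Say that $D_s$ *serves* block $r$ if, for every $\eta\in\{\pm1\}^{I_r}$, it contains a vector $y$ with
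$$\eta_i\xi_i(y)\ge1\quad(i\in I_r),\qquad|\xi_i(y)|\le2^{r-r'}\quad(i\in I_{r'},\ r'<r).\tag{1}$$

For a standard normal $g$, we have $\Pr(g\ge1)>0.158$ and $\prod_{t\ge1}\Pr(|g|\le2^t)>0.95$. So one Gaussian vector satisfies (1) with probability at least $8^{-b}$. Hence $D_s$ fails to serve a given block with probability at most $2^b\exp(-8^b)\le2^{-10b}$.

Scan $D_1,\dots,D_{2k}$ in order. Assign each set to the first unassigned block if it serves that block, and reject it otherwise. If a block is left unassigned, at least $k$ sets were rejected. The sets are independent, so this has probability at most $4^k2^{-10bk}\le2^{-8\ell}$. Otherwise we obtain $s(1)<\dots<s(k)$ such that $D_{s(r)}$ serves block $r$.

Given a decision tree, we build a path and a point together. Start at the root with $z_0=0$. At stage $r$, extend the path by $b$ levels, taking the branches that $z_{r-1}$ takes from the current node. For $i\in I_r$, let $\theta_i$ be the threshold met, and let $\eta_i$ be $+1$ for a right branch and $-1$ for a left branch. Thus $\eta_i(\langle w_i,z_{r-1}\rangle-\theta_i)\ge0$. Choose $y\in D_{s(r)}$ satisfying (1), and set $z_r=z_{r-1}+\lambda^{s(r)}y$.

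The point $z_k$ belongs to the cloud, with its unused digits equal to 0. Since $s(r+t)\ge s(r)+t$, every $i\in I_r$ satisfies
$$\sqrt n\,\eta_i\big(\langle w_i,z_k\rangle-\theta_i\big)\ge\lambda^{s(r)}\Big(1-\sum_{t\ge1}(2\lambda)^t\Big)\ge\frac{14}{15}\lambda^{2k}>2\mu\sqrt n.$$
So $z_k$ follows the chosen path with the required margin. ◀

▶ **Lemma 10.** *Let $\ell$ exceed a sufficiently large absolute constant, let $n\ge16\ell^2$, and let $0<\varepsilon\le1/2$. Let $W\subseteq\mathbb R^n$ be a subspace of dimension at least $n/2+\ell$. Let $U\subset W$ consist of at least $100(2/\varepsilon)^\ell$ unit vectors whose pairwise squared inner products are at most $1/(100\ell)$. If $w_1,\dots,w_\ell$ is a uniformly random orthonormal sequence in $W$, then with probability at least $0.97$ some $u\in U$ has*
$$|\langle w_i,u\rangle|\le4\varepsilon/\sqrt n\quad\text{for all }i.$$

**Proof.** Generate the $w_i$ by Gram–Schmidt from independent standard Gaussian vectors $g_1,\dots,g_\ell$ in $W$. Let $A_u$ be the event that $|\langle g_i,u\rangle|\le\varepsilon$ for all $i$. Its probability is $p=\Pr(|g|\le\varepsilon)^\ell\ge(\varepsilon/2)^\ell$.

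Let $u\ne u'$ have inner product $\rho$. Given $\langle g_i,u\rangle$, the variable $\langle g_i,u'\rangle$ is normal with variance $1-\rho^2$. It lies in $[-\varepsilon,\varepsilon]$ with probability at most
$$\Pr\big(|g|\le\varepsilon/\sqrt{1-\rho^2}\big)\le\Pr(|g|\le\varepsilon)\big/\sqrt{1-\rho^2}.$$
Therefore $\Pr(A_u\cap A_{u'})\le p^2(1-\rho^2)^{-\ell/2}\le1.01p^2$. By Chebyshev's inequality, the probability that no $A_u$ occurs is at most $1/(p|U|)+0.01\le0.02$.

Write $\nu_iw_i=g_i-\sum_{t<i}\gamma_{it}w_t$. For each $i$, the $\gamma_{it}$ are independent standard normals, and $\nu_i^2$ is $\chi^2$ with at least $n/2$ degrees of freedom. The sum $\sum_{t<i}|\gamma_{it}|$ has mean at most $0.8\ell$ and is a $\sqrt\ell$-Lipschitz function of these normals. So, except with probability $\ell(e^{-\ell/50}+2e^{-n/32})\le0.01$,
$$\sum_{t<i}|\gamma_{it}|\le\ell\quad\text{and}\quad\nu_i\ge\sqrt n/2\qquad\text{for all }i.$$
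If $A_u$ also occurs, induction on $i$ gives
$$|\langle w_i,u\rangle|\le\frac{\varepsilon+4\ell\varepsilon/\sqrt n}{\sqrt n/2}\le\frac{4\varepsilon}{\sqrt n}.\qquad◀$$

The last lemma of this subsection is for the upper bound. Put $A=2^a/4$. Call a unit vector $v$ *atypical* for $u\ne0$ if $\sqrt n\,|\langle v,u\rangle|/\|u\|\notin(1/A,A)$. No vector is atypical for $u=0$.

▶ **Lemma 11.** *Suppose $2R\le n$, and fix $u\ne0$. Among $R$ uniformly random orthonormal vectors, at least $R/10$ are atypical for $u$ with probability at most $2m^{-6}$.*

**Proof.** The normalized inner products are distributed as coordinates $x_i$ of a uniform unit vector. Put $q=R/20=3ad$. The event requires $q$ coordinates with $|x_i|\le1/(A\sqrt n)$, or $q$ coordinates with $|x_i|\ge A/\sqrt n$.

Fix $q$ indices. Their joint density is at most
$$\frac{\Gamma(n/2)}{\pi^{q/2}\,\Gamma((n-q)/2)}\le\Big(\frac n{2\pi}\Big)^{q/2},$$
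so all are small with probability at most $A^{-q}$. Also
$$\mathbb E\prod x_i^2=\frac1{n(n+2)\cdots(n+2q-2)}\le n^{-q},$$
so all are large with probability at most $A^{-2q}$. The total probability is at most
$$2\binom RqA^{-q}\le2(80e\,2^{-a})^q\le2\cdot2^{-aq/2}\le2m^{-6},$$
using $a\ge16$ and $a^2d\ge4\log m$. ◀

### 3.4 Proof of Main Theorem

Call string $j$ *clean* for $V$ if two conditions hold along every $v_i$:

- the intervals spanned by its beads are pairwise disjoint;
- the interval spanned by the string is disjoint from that of every other string.

Say that a cell *isolates* $j$ if it contains a whole bead of string $j$ and is contained in at most four consecutive beads of that string. We need two deterministic lemmas, which are proved after the main argument.

▶ **Lemma 12 (Isolation).** *If $H\le\ell$ and string $j$ is clean, then $j$ is isolated by a cell of depth at most $T:=\ell(h+3+\lceil\log N\rceil)$.*

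▶ **Lemma 13 (Delay).** *Suppose a cell at depth $t$ isolates $j$. Let $(w_i)$ be the sequence $v_{t+1},\dots,v_{t+\ell}$, possibly with one term $v$ deleted, where $|\langle v,u_j\rangle|\ge1/2$. If $Y_j$ is $\mu$-evasive for $(w_i)$ and $|\langle w_i,u_j\rangle|\le\mu/3$ for all $i$, then $H>\ell/5$.*

**Parameters.** Put $b=\lfloor d/27\rfloor$ and $h=12k^2$. Then $M=2^{12k\ell}$ and $T=O(k^3b^2)$. By Lemma 8, $|S|\le2^{Kk^2b}$ for an absolute constant $K\ge1$. Take
$$k=\Big\lfloor\sqrt{(\log m)/(Kb)}\Big\rfloor.$$
If $k$ is below any fixed absolute constant, then $\log m=O(d)$ and Lemma 8(3) proves the theorem. So we may assume that $k$ is large. Then $\ell=\Theta(\sqrt{d\log m})$, and it suffices to show that $H>\ell/5$ with probability at least $9/10$.

We have $k^3b^2\le\sqrt{d\log^3m}\le\sqrt c\,n$. For small $c$, this gives $T+\ell\le n/2$, $n\ge16\ell^2$ and $\ell\le n/1000$.

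**Choosing the set.** Use one fixed unit vector $f$ and one random cloud $Y$ for all strings, and let the $u_j$ be independent uniform unit vectors. Let $W_t=\operatorname{span}(v_1,\dots,v_t)^\perp$, and let $u_j^t$ be the normalized projection of $u_j$ to $W_t$. For $0\le t\le T$, consider the events

- $E_t$: the cloud $Y$ is $\mu$-evasive for $v_{t+1},\dots,v_{t+\ell}$;
- $G_t$: the $u_j^t$ are defined, and $\langle u_j^t,u_{j'}^t\rangle^2\le1/(100\ell)$ for all $j\ne j'$.

Given $V$, the vectors $u_1^t,\dots,u_M^t$ are independent and uniform on the unit sphere of $W_t$. By Lemmas 8 and 9, the probability that $Y$ is irregular, or that some $E_t$ or $G_t$ fails, is at most
$$e^{-n/20}+(T+1)\,2^{-8\ell}+(T+1)M^2e^{-n/(400\ell)}\le0.01.$$
Here we used $T=O(\ell^3)$, $\log((T+1)M^2)=O(k^2b)$ and $n/\ell\ge k^2b/\sqrt c$. By averaging, we can fix a regular $Y$ and vectors $u_j$ so that all the $E_t$ and $G_t$ hold with probability at least $0.99$ over $V$.

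For almost every $V$, the numbers $\langle v_i,f\rangle$ and $\langle v_i,p_j-p_{j'}\rangle$ with $j\ne j'$ are nonzero. For such a $V$, all strings are clean once $\sigma$ is small enough. Fix $\sigma$ so that all strings are clean with probability at least $0.99$. This determines $S$, without reference to any rule.

**Running a rule.** Fix an online rule, and let $J_t$ be the set of strings isolated by cells at depth $t$. Let $\tau$ be the first $t\le T$ at which $G_t$ holds and $|J_t|\ge M/(T+1)$. Put $\tau=\infty$ if there is none.

Both $J_t$ and the event $\tau=t$ are determined by the seed and $v_1,\dots,v_t$. Condition on these, with $\tau=t$. The next $\ell$ basis vectors form a uniformly random orthonormal sequence in $W_t$.

Set $\varepsilon=\mu\sqrt n/12=2^{-10k}/48$. For large $k$,
$$|J_t|\ge\frac{2^{12k\ell}}{T+1}\ge100\cdot2^{11k\ell}\ge100(2/\varepsilon)^\ell.$$
Apply Lemma 10 to $\{u_j^t:j\in J_t\}$. With conditional probability at least $0.97$, some $j\in J_t$ satisfies
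$$|\langle v_{t+i},u_j\rangle|\le|\langle v_{t+i},u_j^t\rangle|\le\mu/3\qquad(1\le i\le\ell).\tag{2}$$

Thus, with probability at least $0.95$, all strings are clean, all $E_t$ and $G_t$ hold, and either $\tau=\infty$ or (2) holds at $t=\tau$ for some $j\in J_\tau$. Suppose this happens and $H\le\ell/5$. By Lemma 12, the sets $J_0,\dots,J_T$ cover all $M$ strings, so $\tau\le T$. Then (2), $E_\tau$ and Lemma 13 give $H>\ell/5$, a contradiction. This proves Theorem 3. ◀

**Proof of Lemma 12.** Call a cell *mixed* if it meets string $j$ and another string. A mixed cell has diameter greater than 1, so its depth is less than $(h+3)H$.

For $j'\ne j$, no cut divides both strings $j$ and $j'$. By induction, at most one cell at each depth meets both. There are therefore at most $(h+3)HM<N$ mixed cells. The cut at each divides at most one bead of string $j$, so some bead is divided by none of them. Following this bead, we reach a cell of depth at most $(h+3)H$ that contains it and lies inside string $j$.

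While the current cell contains at least three whole beads, move to a child that contains a whole bead. Such a child exists because a cut divides at most one bead. After $H\lceil\log N\rceil$ steps the diameter would be at most $\sigma$, which is too small for three beads. So we stop, by depth $T$, at a cell with one or two whole beads.

Along each $v_i$, the beads occupy disjoint intervals in their natural order or its reverse. A cell that meets two beads therefore contains every bead between them. Hence our cell lies in at most four consecutive beads. ◀

**Proof of Lemma 13.** Let $C$ be the isolating cell. Translate and rescale so that a whole bead in $C$ is $Y+\{0,u,2u,3u\}$, where $Y=Y_j$ and $u=u_j$. Complete the $\ell$ levels below $C$ to a decision tree, using arbitrary thresholds at and below leaves.

Suppose a direction $v$ was deleted. Since $Y\subseteq B(0,2/31)$, the four translates of $Y$ span disjoint intervals along $v$. At each node using $v$, one side of the cut therefore contains all of $Y+\{0,u\}$ or all of $Y+\{2u,3u\}$. Replace the node by its subtree on that side.

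We now have a decision tree for $(w_i)$. Choose $y\in Y$ with margin greater than $\mu$ in it. The four points $y,\ y+u,\ y+2u,\ y+3u$ follow the same path. That path passes at most one removed node, where two consecutive points among the four take the retained side. So two points of the bead stay together for all $\ell$ levels of the original tree. Before rescaling, their distance is $\sigma^2$.

Suppose $5H\le\ell$. Since $\operatorname{diam}C\le4\sigma$, their common cell $3H$ levels below $C$ has diameter at most $\sigma/2$. Distinct beads are at least $\sigma-4\sigma^2>\sigma/2$ apart, so this cell lies in one bead and has diameter less than $4\sigma^2$. After $2H$ more levels, the common cell has diameter less than $\sigma^2$, which is impossible. ◀

### 3.5 Proof of Theorem 5

We first show that, if $k$ exceeds a large absolute constant and $\ell\le n/1000$, then some set $S$ as in Figure 1 has $2^{O(kn)}$ points and forces $H>\ell/5$ in every basis.

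**One basis.** A *type* is a triple $(f,u,Y)$ of two uniform unit vectors and a random cloud, all independent. Call it *lucky* for $V$ if:

1. $|\langle v_i,f\rangle|\ge1/(2\sqrt n)$ for all $i$;
2. $|\langle v_i,u\rangle|\le\mu/6$ for $2\le i\le n$;
3. $Y$ is regular, and is $2\mu$-evasive for each of the $n-1$ windows of $\ell$ cyclically consecutive vectors in $(v_2,\dots,v_n)$.

Write a uniform unit vector as $g/\|g\|$, where $g$ has independent standard normal coordinates in $V$. Condition 1 holds if all $|g_i|\in[1,2]$, which has probability at least $4^{-n}$. Condition 2 holds if $|g_1|\ge\sqrt n$ and $|g_i|\le\mu\sqrt n/6$ for $i\ge2$, which has probability $2^{-O(kn)}$.

For condition 3, each window overlaps at most $2\ell-2$ others. Apply Lemma 6 to the events of Lemma 9, with $x=1/(2\ell)$. This is allowed because $2^{-8\ell}\le1/(2e\ell)\le x(1-x)^{2\ell-2}$. With Lemma 8(1), condition 3 holds with probability at least
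$$e^{-n/\ell}-e^{-n/20}\ge\tfrac12e^{-n/\ell}.$$
So a type is lucky with probability $p\ge2^{-O(kn)}$.

Take the least $h$ with $pM\ge2^{kn}$. Then $M$, $N$ and $|S|$ are $2^{O(kn)}$. Give the $M$ strings independent types. By the Chernoff bound, more than $4n^2$ of them are lucky for a given basis, except with probability $\exp(-2^{kn}/8)$.

**All bases.** Put $\delta=\mu/6$. By volume, there is a family of at most $(3/\delta)^{n^2}=2^{O(n^2(k+\log n))}$ orthonormal bases such that every basis is within $\delta$ of one of them, vector by vector. By a union bound, we can fix the types so that each basis in the family has more than $4n^2$ lucky types. Replace any irregular clouds by regular ones; this does not affect lucky types.

Now let $V$ be arbitrary. Passing from the nearby basis of the family to $V$ changes inner products with vectors of norm at most 1 by at most $\delta$. So more than $4n^2$ strings $j$ satisfy
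$$|\langle v_i,f_j\rangle|\ge\frac1{4\sqrt n}\ \ (1\le i\le n),\qquad|\langle v_i,u_j\rangle|\le\frac\mu3\ \ (2\le i\le n),\tag{3}$$
and have $Y_j$ $\mu$-evasive for every window. Since $u_j$ is a unit vector, (3) implies $|\langle v_1,u_j\rangle|\ge1/2$.

**A clean string.** By linear independence and compactness, there is a $\gamma>0$ with this property: for every unit vector $v$ and every $n$ disjoint pairs of anchors, some pair is more than $\gamma$ apart along $v$.

Fix $v$, and take a maximal family of disjoint pairs that are at most $\gamma$ apart along $v$. It covers fewer than $2n$ anchors. The uncovered anchors are more than $\gamma$ apart along $v$, so at most one of them is within $\gamma/2$ of any covered anchor. Hence fewer than $4n$ anchors are within $\gamma/2$ of another anchor along $v$.

Over the $n$ vectors of $V$, this excludes fewer than $4n^2$ anchors. So one of the strings $j$ found above has its anchor more than $\gamma/2$ from all others along every $v_i$. Choose $\sigma$, independently of $V$, so that
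$$2(N\sigma+4\sigma^2)<\gamma/2\quad\text{and}\quad4\sigma^2<\sigma/(4\sqrt n).$$
By (3), string $j$ is then clean.

Suppose a tree in $V$ has $H\le\ell/5$. By Lemma 12, some cell isolates $j$. The next $\ell$ directions include $v_1$ at most once. Deleting it leaves a window of $(v_2,\dots,v_n)$ or a prefix of one. Lemma 13 gives $H>\ell/5$, a contradiction.

**Parameters.** Let $K'\ge1$ be an absolute constant with $|S|\le2^{K'kn}$. Take
$$b=\min\{\lfloor d/27\rfloor,n\},\qquad k=\Big\lfloor\min\Big\{\frac{\log m}{K'n},\ \frac n{1000b}\Big\}\Big\rfloor.$$
If $k$ is large, then $b=\Theta(d)$ and $\log m\ge n$, and $H>kb/5$ is the required bound. Otherwise $\log m=O(n)$ or $n=O(b)$. In both cases $\min\{n,\ d+(d\log m)/n\}=O(b)$, and Lemma 8(3) applies. ◀

### 3.6 Proof of Theorem 4

We have $R=O(\sqrt{d\log m})$, so $2R\le n$ when $c$ is small. Almost surely, the points of $S$ have distinct projections on every $v_i$. The even levels then bound the height by $2\lceil\log m\rceil$. The rule is online, and it takes polynomial time since each cell carries at most $m^2$ pairs.

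There are at most $m$ phases. Apply Lemma 11 to each phase and each pair of points. With probability at least $1-m^{-3}$, every difference of two points of $S$ has fewer than $R/10$ atypical directions among the odd levels of each phase. Assume this from now on.

Let $X$, of diameter $\Delta$, start a phase. It can be covered by $2^{(2a+1)d}$ balls of diameter $4^{-a}\Delta$. So $|Z|\le2^{3ad}$, and the initial total weight is at most $2^{6ad}=2^{R/10}$.

At an odd level, each child halves the weights of pairs that carry at least half of the total. In any cell at the end of the phase, the total weight is therefore at most $2^{R/10}(3/4)^R$. It follows that, on the path to that cell, *every* pair had its weight halved at least
$$R\log(4/3)-R/10>3R/10$$
times.

Suppose such a cell contains $x,x'$ with $\|x-x'\|>\Delta/2$. Choose $z,z'\in Z$ within $4^{-a}\Delta$ of $x,x'$ respectively. Then $\|z-z'\|\ge\Delta/4$, so this pair is on the list. Whenever its weight is halved, $x$ and $x'$ lie on one side of the cut, and the midpoint of $z,z'$ lies weakly on the other. Hence
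$$\max\big\{|\langle v,x-z\rangle|,\ |\langle v,x'-z'\rangle|\big\}\ge\tfrac12|\langle v,z-z'\rangle|.\tag{4}$$

Suppose $v$ is atypical for none of these three differences. Then the left side of (4) is at most $A4^{-a}\Delta/\sqrt n=2^{-a}\Delta/(4\sqrt n)$, and the right side is at least $\Delta/(8A\sqrt n)=2^{-a}\Delta/(2\sqrt n)$. This is impossible. So the weight of the pair is halved fewer than $3R/10$ times, a contradiction.

Every phase therefore halves the diameter. Any $4R$ consecutive levels contain a whole phase, so $H\le4R=O(\sqrt{d\log m})$. ◀
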